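# WHEN FACTORIAL DESIGNS CEASE TO BE MINIMAX FOR NEARLY LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Summary.** Li and Notz studied linear regression on the $k$-cube with a contamination bounded by $c$. For fixed designs and linear estimators they found the minimax mean square error $c^2+(k+1)\sigma^2/n$. Assuming normal errors and large $k$, we determine when randomized or sequential designs and arbitrary estimators do better. Put $\tau=nc^2/\sigma^2$. The Li–Notz value remains an exact lower bound up to the sharp thresholds $\tau\sim2\sqrt{k\log k}$ for nonsequential designs and $\tau\sim\sqrt{3k\log k}$ for sequential designs. For $\sqrt{k\log k}\ll\tau\ll k$, the best nonsequential design replaces the term $c^2$ by $(2/\pi+o(1))c^2$. For $\sqrt k(\log k)^{2+\varepsilon}\le\tau\le k^{3/2-\varepsilon}$, a sequential design asymptotically removes that term at no cost in variance. If also $\tau\gg k$, it beats the best nonsequential design by a factor tending to 3. The lower bounds need no condition on $\sigma/c$. The constructions, and hence the sharpness statements, assume $\sigma/c\ge k^4$.

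**Key Words:** Nearly linear regression, minimax risk, randomized designs, sequential designs, cubes, nonlinear estimates.

**AMS Subject Classifications:** Primary 62K05, 62J05; Secondary 62C20, 62L05.

## 1. Introduction.

Let $p=k+1$ and $f(x)=(1,x_1,\dots,x_k)'$. An experimenter selects points $x^{(t)}\in[-1,1]^k$ and observes
$$Y_t=\beta'f(x^{(t)})+g(x^{(t)})+e_t,\qquad t=1,\dots,n.$$
The errors are independent $N(0,\sigma^2)$, and $\beta=(\beta_0,\dots,\beta_k)'$ is unrestricted. The contamination belongs to
$$\mathcal G=\Big\{g \text{ measurable}:\ |g|\le c,\ \int gf\,dx=0\Big\}.$$
The constants $c,\sigma$ are known, and the risk is $E|\hat\beta-\beta|^2$.

This formulation is due to Li and Notz (1980), who built on Box and Draper (1959), Huber (1975), and Marcus and Sacks (1976). They did not need normality, but they considered only fixed designs and linear estimators. In that class, least squares on the two-level factorial is minimax, with risk
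$$c^2+p\sigma^2/n.\tag{1.1}$$
Any orthogonal two-level design with $n$ runs attains this value.

The orthogonality condition in $\mathcal G$ places no restriction on the values of $g$ at finitely many fixed points. It becomes useful when the points are random. Random designs for misspecified regression have been studied by Nie, Wiens and Zhai (2018), Waite and Woods (2022), and Azriel (2021). Azriel finds the asymptotically minimax sampling density for weighted least squares under an $L_2$ bound, with the dimension fixed. Dereziński, Clarkson, Mahoney and Warmuth (2019) give minimax bounds, up to constant factors, for unbiased estimators under arbitrary responses. These results do not decide when (1.1) can be improved by an arbitrary procedure, or by how much.

We take up that question here. A *nonsequential* design is a function of a random seed. In a *sequential* design, each point may also depend on the earlier responses. Let $R_N\ge R_S$ be the corresponding minimax risks over all designs and all estimators. Write
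$$\tau=nc^2/\sigma^2,\qquad V=p\sigma^2/n,\qquad \ell=\log k.$$
All limits are taken as $k\to\infty$. The upper bounds assume
$$\sigma\ge k^4c.\tag{1.2}$$
For given $k,c$ and $\sigma^2/n$, this says that $n$ is large enough for design measures to be realized accurately. Thus it plays the part of the approximate design theory used by Li and Notz. For every fixed $\varepsilon>0$ we prove the following.

* **Theorem 3.1.** The bound $R_N\ge c^2+V$ holds, with no remainder term, for $\tau^2\le(4-\varepsilon)k\ell$ and large $k$. It fails for $\tau^2\ge(4+\varepsilon)k\ell$. The same is true of $R_S$ with 3 in place of 4.
* **Theorem 4.1.** If $\sqrt{k\ell}\ll\tau\ll k$, then $R_N=V+(2/\pi+o(1))c^2$. If $k\ll\tau\le k^2$, then $R_N\sim3V$.
* **Theorem 5.1.** If $\sqrt k\,\ell^{2+\varepsilon}\le\tau\le k^{3/2-\varepsilon}$, then $R_S=V+o(\min(c^2,V))$.

No procedure has maximum risk below $V$ even when $g=0$. So in the last range the contamination is asymptotically free.

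Some of the ideas are borrowed. Lemma 2.4 gives forms of the $2/\pi$ theorem of Khot, Kindler, Mossel and O'Donnell (2007) and of the theorem of Friedgut, Kalai and Naor (2002). Thresholding at $\sqrt{2\log k}$ standard errors follows Donoho and Johnstone (1994). Section 5 finds a short average of gradients by sampling along segments, a device used in nonsmooth optimization by Zhang, Lin, Jegelka, Sra and Jadbabaie (2020). Here the gradients are biases of designs, and only their noisy differences can be observed.

## 2. General results.

By scaling we take $c=1$, and we put $\rho=\sigma^2/n=1/\tau$. Throughout, $k$ is large, $C$ denotes an absolute constant, and integrals are with respect to the uniform probability on the cube. We write $\operatorname{av}$ for the average over the $n$ design points. For a random vector, $\operatorname{Var}$ is the trace of its covariance matrix.

Let
$$A=\{x:|x|^2\le k/3+k^{2/3}\},\qquad k_A=2k/3-k^{2/3}.$$
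By Hoeffding's inequality, $A^c$ has measure at most $\exp(-2k^{1/3})$. Given $\varphi$ with $|\varphi|\le1$, define
$$\varphi^\natural=\varphi\ \text{ on }A^c,\qquad \varphi^\natural=-\sum_{i=0}^k f_i\,\frac{\int_{A^c}f_i\varphi}{\int_Af_i^2}\ \text{ on }A.$$
On $A$ we have $|\varphi^\natural|\le\epsilon_k:=4p\exp(-2k^{1/3})$. The $f_i$ are orthogonal on $A$ by symmetry, so $\varphi^\natural\in\mathcal G$.

Most of our lower bounds use priors of the following form. Let $Z$ be random, and suppose $g_Z=a_Z'f+u_Z\in\mathcal G$. For $\omega>0$, take $\gamma\sim N(0,(\rho/\omega)I)$ independently of $Z$, and set $\beta=\gamma-a_Z$ and $g=g_Z$. Let $D$ consist of the seed and the data. Put
$$M=\operatorname{av}ff'+\omega I,\qquad v_Z=\operatorname{av}fu_Z,$$
$$\Gamma=\operatorname{av}(k-|x|^2),\qquad \Delta=\|M^{-1/2}-M^{1/2}\|_F^2.$$
If $\alpha$ is the fraction of design points in $A$, then $\Gamma\ge k_A\alpha$.

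**LEMMA 2.1.** For every sequential design and every estimator,
$$E(|\hat\beta-\beta|^2\mid D)\ge\rho(p+\Gamma+\Delta-\omega p)+\operatorname{Var}(a_Z+M^{-1}v_Z\mid D).\tag{2.1}$$
Moreover, with $I(\cdot\,;\cdot)$ denoting mutual information,
$$|M^{-1/2}v_Z|^2\le\operatorname{av}u_Z^2,\qquad I(Z;D)\le\tfrac\tau2E\operatorname{av}u_Z^2.\tag{2.2}$$

*Proof.* The mean response is $\gamma'f+u_Z$, and the rule for choosing points does not enter the likelihood. Given $(Z,D)$, therefore, $\gamma$ is normal with mean $M^{-1}(\operatorname{av}fY-v_Z)$ and covariance $\rho M^{-1}$. Decomposing the posterior variance of $\beta$ gives (2.1), because $\operatorname{tr}M^{-1}=p+\operatorname{tr}(I-M)+\Delta$.

The first part of (2.2) is Bessel's inequality. For the second, independence gives $I(Z;D)\le I(Z;D\mid\gamma)$. This is at most the mean Kullback–Leibler divergence from the law with the same $\gamma$ and with $u=0$. By the chain rule, that divergence is $E\sum_tu_Z(x^{(t)})^2/(2\sigma^2)$. ∎

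Taking $g=0$ and $\omega\to0$ shows that $R_S\ge V$. We shall also use the variational inequality
$$\mathrm{KL}(Q\|P)\ge E_Q\phi-\log E_Pe^\phi.\tag{2.3}$$

Our constructions are built from idealized *batches*. A batch is specified by a size $m\ge1$, a product probability $\mu$ on the cube, and functions $\zeta_i(x_i)$ satisfying
$$|\zeta_i|\le4,\qquad E_\mu\zeta_i=0,\qquad E_\mu\zeta_ix_i=1.$$
It returns independent variables
$$W_i\sim N(\beta_i+b_i,\ E_\mu\zeta_i^2/m),\qquad b_i=E_\mu\zeta_ig,\qquad 1\le i\le k.$$
Bessel's inequality gives $\sum b_i^2/E_\mu\zeta_i^2\le1$. Two kinds of batch recur.

* A *uniform batch* has $\mu$ uniform and $\zeta_i=3x_i$. Its bias is zero and its variances are $3/m$. It also returns an independent $N(\beta_0,1/m)$ variable.
* A *corner batch with tilt* $\theta\in[-\frac12,\frac12]^k$ has $x_i=\pm1$ with mean $\theta_i$, and $\zeta_i=(x_i-\theta_i)/(1-\theta_i^2)$. Its variances are $1/(m(1-\theta_i^2))$. Its bias is $\nabla G(\theta)$, where $G$ is the multilinear polynomial that agrees with $g$ on the corners.

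Note that $|G|\le1$ on the cube and that $|\nabla G(\theta)|^2\le4/3$ for every tilt.

**LEMMA 2.2.** Assume (1.2). Suppose a possibly randomized rule computes $\hat\beta$ from at most $q$ batches of total size at most $\tau-1$. Then some procedure with $n$ observations has, for each $(\beta,g)$, risk at most
$$E\min(|\hat\beta-\beta|^2,36p)+Cq/k^2.$$
The procedure is nonsequential if the rule chooses its batches without using their outputs.

*Proof.* To imitate a batch, draw $N=\lfloor m\sigma^2\rfloor$ points from $\mu$. Put $\zeta=(1,\zeta_1,\dots,\zeta_k)'$ and $z=f(x-E_\mu x)$. With bars denoting sample means, report $(\overline{\zeta z'})^{-1}\overline{\zeta Y}$, or zero if the matrix is singular.

We have $E\zeta z'=I$, and $\Sigma=E\zeta\zeta'$ is diagonal with entries in $[1,16]$. The quantity
$$\mathcal E=\|\overline{\zeta z'}-I\|_F+\|\overline{\zeta\zeta'}-\Sigma\|_F+|\overline{\zeta g}-E\zeta g|$$
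has mean at most $Cp/\sqrt N$. Given the points, the report is normal. If $\mathcal E\le1/2$, its mean is within $C\mathcal E$ of the ideal mean, whatever $\beta$ may be. Also, $m$ times its covariance is within $C(\mathcal E+\sqrt p/N)$ of $\Sigma$ in Frobenius norm. Pinsker's inequality bounds the total variation distance by $C(\sqrt m\,\mathcal E+\sqrt p/N)$, and this bound is trivial when $\mathcal E$ is not small. Its mean is at most $Cp/\sigma$. Hence the whole rule is imitated to within $Cqp/\sigma$ in total variation.

At least $\sigma^2$ observations remain. Use them to replicate a design formed from $p$ columns of a Sylvester–Hadamard matrix of order less than $2p$. The resulting least squares estimate $\beta^\circ$ has bias of norm at most 1 and covariance at most $2I$. Project the imitated $\hat\beta$ on the ball of radius $3\sqrt p$ about $\beta^\circ$. The loss is then at most
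$$\min(|\hat\beta-\beta|^2,36p)+4|\beta^\circ-\beta|^2\,1\{|\beta^\circ-\beta|>3\sqrt p\}.$$
The second term has exponentially small mean, and $qp^2/\sigma\le Cq/k^2$. ∎

**LEMMA 2.3.** Fix $(\beta,g)$. Given vectors $W^1,\dots,W^q$, let $\mathcal F_s$ be generated by the seed and the differences among $W^1,\dots,W^s$. Suppose that, given the past, the $W_i^s$ are independent $N(\beta_i+b_i^s,1/p_i^s)$, where $b^s,p^s$ are $\mathcal F_{s-1}$-measurable. Put
$$P_i=\sum_sp_i^s,\qquad \bar W_i=\sum_sp_i^sW_i^s/P_i,\qquad B_i=\sum_sp_i^sb_i^s/P_i.$$
Then, given $\mathcal F_q$, the pooled estimates $\bar W_i$ are independent $N(\beta_i+B_i,1/P_i)$.

*Proof.* Use induction on $q$. Given $\mathcal F_{q-1}$, the previous pooled vector and $W^q$ are independent and normal. Their precision-weighted mean is independent of their difference. That difference, together with $\mathcal F_{q-1}$, generates $\mathcal F_q$. ∎

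From now on $a=\nabla G(0)$ denotes the bias of the factorial estimates of the slopes. It satisfies $|a|\le1$.

**LEMMA 2.4.**

(i) For $s>0$, we have $\sum_{|a_i|\le s}a_i^2\le2/\pi+Cs$.

(ii) For each $\eta\in(0,1)$ there is $\eta'\in(0,1)$, independent of $k$ and $g$, such that $\|a\|_\infty\le1-\eta$ implies $|a|^2\le1-\eta'$.

*Proof.* Let $x$ be a uniformly distributed corner. The $L_1$ Berry–Esseen bound states that $E|b'x|\le\sqrt{2/\pi}\,|b|+C\|b\|_\infty$ for all $b$ (O'Donnell (2014), Chapter 5). Taking $b_i=a_i1\{|a_i|\le s\}$ gives
$$|b|^2=E[g(x)b'x]\le\sqrt{2/\pi}\,|b|+Cs\le 1/\pi+|b|^2/2+Cs,$$
which proves (i).

For (ii), put $X=a'x$. Since $EX^2=|a|^2\le E|X|$, we have $E(|X|-1)^2\le1-|a|^2$. Cauchy–Schwarz and $EX^6\le15$ now give
$$2|a|^2(|a|^2-\|a\|_\infty^2)\le\operatorname{Var}(X^2)\le E(X^2-1)^2\le C\sqrt{1-|a|^2}.$$
Thus $|a|\to1$ forces $\|a\|_\infty\to1$. ∎

## 3. Results on exact minimaxity.

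The lower bound uses a contamination that imitates one randomly chosen factor near the corners. Identifying that factor takes observations in $A$, and each such observation increases the variance of the fit.

**LEMMA 3.1.** Let $(R,K)$ be $(R_N,4)$ or $(R_S,3)$. If $\tau^2\le(K-\varepsilon)k\ell$ and $k\ge k_0(\varepsilon)$, then $R\ge1+V$.

*Proof.* For $1\le j\le k$ put
$$h_j=Hx_j1_A\quad(K=4),\qquad h_j=H\operatorname{sgn}(x_j)1_A\quad(K=3),$$
with $H$ chosen so that $\int x_jh_j=1/3$. Then $H\to1$ in the first case and $H\to2/3$ in the second. In both cases $x_j-h_j\in\mathcal G$.

Choose a sign $s$ and an index $j$ uniformly. With $\mathbf e_j$ the $j$-th unit vector, apply Lemma 2.1 to $Z=a_Z=s\mathbf e_j$ and $u_Z=-sh_j$. This gives
$$I(Z;D)\le\kappa\tau E\alpha/2.\tag{3.1}$$
In the sequential case we may take $\kappa=H^2$. A nonsequential design is independent of $j$, so there we may take $\kappa=H^2(1/3+k^{-1/3})$. In either case $\kappa\to4/(3K)$.

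Now condition on $D$. Let $w_i$ be the posterior probability that $j=i$, and let $\bar z=E(Z\mid D)$. Put
$$\delta=\ell^{-2},\qquad L=\{i:w_i\le\delta\},\qquad \Phi=\sum_{i\notin L}w_i+\sum_{i\in L}\bar z_i^2.$$
Set $\lambda=\log(k\delta)$. Define $\phi(s,j)$ to be $\lambda$ for $j\notin L$ and $\lambda s\bar z_j$ for $j\in L$. Its posterior mean is $\lambda\Phi$. Under the prior,
$$Ee^\phi-1\le\frac{e^\lambda}{k}\Big(\#\{i\notin L\}+\sum_{i\in L}\bar z_i^2\Big)\le\Phi,$$
because $\cosh(\lambda y)-1\le y^2e^\lambda$ for $|y|\le1$. By (2.3) and (3.1),
$$E\Phi\le\frac{\kappa\tau E\alpha}{2(\lambda-1)}.\tag{3.2}$$

Let $X$ be $Z-\bar z$ with the coordinates outside $L$ set to zero. Then $E(|X|^2\mid D)=1-\Phi$. Keeping only the coordinates in $L$, we obtain
$$\operatorname{Var}(Z+M^{-1}v_Z\mid D)\ge1-\Phi-2\big|E(X'M^{-1}v_Z\mid D)\big|.$$
Write $M^{-1}=I+UM^{-1/2}$ with $U=M^{-1/2}-M^{1/2}$. We have
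$$\|X\|_1\le2,\qquad \|v_Z\|_\infty\le H\alpha,\qquad |M^{-1/2}v_Z|^2\le H^2\alpha,$$
$$E(|UX|^2\mid D)\le\sum_{i\in L}w_i|U\mathbf e_i|^2\le\delta\Delta.$$
Therefore
$$2\big|E(X'M^{-1}v_Z\mid D)\big|\le4H\alpha+2H\sqrt{\delta\Delta\alpha}\le4H\alpha+\rho\Delta+\tau\delta H^2\alpha.$$
By (2.1) and (3.2), the Bayes risk is at least
$$1+V-\rho\omega p+\rho E\alpha\left[k_A-4H\tau-\delta H^2\tau^2-\frac{\kappa\tau^2}{2(\lambda-1)}\right].$$
The bracket is at least $(2k/3)(\varepsilon/K-o(1))$, which is positive for large $k$. Let $\omega\to0$. ∎

**LEMMA 3.2.** Assume (1.2) and $\tau^2\ge k\ell$. Fix $0<u\le1$ and $0<\eta\le1/32$. There is a nonsequential procedure with risk at most
$$V+\frac{Kk\ell}{u^2\tau^2}+\sum_{|a_i|\le u+2\eta}a_i^2+o(1),\tag{3.3}$$
where $K=4$. If $u=1-3\eta$, a sequential procedure achieves (3.3) with $K=3$. The remainders are uniform in $\beta,g,\tau$.

*Proof.* By Lemma 2.2 it suffices to give rules with boundedly many batches. Both rules use:

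* a corner batch $W^\circ$ with tilt zero, which receives all of the budget not otherwise assigned;
* a test batch $W$ of size $m=3K\ell/(2u^2)$, with bias $b$;
* a final uniform batch of size $\sqrt\ell$.

The test batch will have variance $u^2/(2\ell)$ on a set $S$ of coordinates, and precision at least $(1/3-o(1))m$ on every coordinate. Define
$$\Lambda=\{i\in S:|W_i^\circ-W_i|>u+\eta\}.$$
Estimate $\beta_0$ and the $\beta_i$ with $i\in\Lambda$ from the final batch. Estimate the other slopes by pooling all the earlier batches. By Lemma 2.3 the risk is
$$E\sum_{i\notin\Lambda}(1/P_i+B_i^2)+(1+3E|\Lambda|)/\sqrt\ell.$$
Here $P_i\ge\tau-(2/3+o(1))m$, so $\sum1/P_i\le V+Kk\ell/(u\tau)^2+o(1)$. Also $|B-a|=o(1)$, because the corner batch has weight $1-O(\ell/\tau)$.

Except with probability $o(1/k)$, all noise coordinates of $W^\circ$ are at most $\eta/2$ in absolute value. In that event, an index with $|a_i-b_i|\le\eta/2$ enters $\Lambda$ with conditional probability at most $2/k$. There are at most $100/\eta^2$ other indices, since $|a-b|\le5$. Thus $E|\Lambda|=O(1)$.

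It remains to specify $S$ and $W$, and to show that each index $j$ with $|a_j|>u+2\eta$ enters $\Lambda$ with probability tending to one. For this it suffices that $P(j\in S)\to1$ and that $b_j\to0$ in probability.

For $K=4$, take $S=\{1,\dots,k\}$ and let $W$ be uniform. Then $b=0$, and all requirements hold.

For $K=3$, first take an extra uniform batch $W^*$ of size $\sqrt\ell$, and let
$$S=\{i:|W_i^\circ-W_i^*|>1/2\}.$$
The events $\{i\in S\}$ are independent. Their probabilities are $\chi(a_i)$, where $\chi(y)=P(|N(y,v)|>1/2)$ and $v\to0$. Put
$$s_i=\frac{1\{i\in S\}-\chi(0)}{1-\chi(0)},\qquad \psi(y)=2|y|-1.$$
Give the test batch the density $\prod_i(1+s_i\psi(x_i))$. For $i\in S$ the factor is $2|x_i|$, and we take $\zeta_i=\frac32\operatorname{sgn}x_i$. The variance is then $9/(4m)=u^2/(2\ell)$. For $i\notin S$ take $\zeta_i=x_i/E_\mu x_i^2$, noting that $E_\mu x_i^2=1/3-o(1)$.

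Suppose $|a_j|>1-\eta$. Then $P(j\in S)\to1$, and $|a_i|\le\sqrt{2\eta}\le1/4$ for $i\ne j$. Both $\chi$ and $\chi'$ tend to zero uniformly on $[-\frac14,\frac14]$. Since $\sum a_i^2\le1$, it follows that
$$r^2:=\max\Big(2\max_{i\ne j}Es_i^2,\ \sum_{i\ne j}(Es_i)^2\Big)\to0.$$
When $j\in S$, the bias $b_j$ equals
$$F=\sum_{J\not\ni j}c_J\prod_{i\in J}s_i,\qquad c_J=\int3x_jg(x)\prod_{i\in J}\psi(x_i).$$
The orthogonality condition in $\mathcal G$ gives $c_\emptyset=0$. Since $\int\psi=0$ and $\int\psi^2=1/3$, Bessel's inequality gives $\sum c_J^2\le1$.

Now $EF^2$ is the quadratic form, at the vector $(r^{|J|}c_J)_J$, of the matrix
$$\bigotimes_{i\ne j}\begin{pmatrix}1&Es_i/r\\ Es_i/r&Es_i^2/r^2\end{pmatrix}.$$
Each lower right entry is at most $1/2$, so the $i$-th factor has norm at most $1+2(Es_i/r)^2$. Hence $EF^2\le e^2r^2\to0$, as required. ∎

These procedures can lose when $a$ has no large coordinate, so we use them only part of the time. Suppose $\tau^2\ge(K+\varepsilon)k\ell$. Take $u=1-3\eta$, with $\eta$ so small that $K/((K+\varepsilon)u^2)\le1-3\eta$. Let $\eta'$ be as in Lemma 2.4.

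With probability $\eta'/2$, use the procedure of Lemma 3.2. Otherwise use only the corner batch and the final batch, with $\Lambda=\emptyset$; this has risk at most $V+|a|^2+o(1)$.

If $\|a\|_\infty>1-\eta$, the sum in (3.3) is at most $2\eta$, and the mixture has risk at most $V+1-\eta\eta'/2+o(1)$. If $\|a\|_\infty\le1-\eta$, its risk is at most
$$V+|a|^2+\eta'/2+o(1)\le V+1-\eta'/2+o(1).$$
Together with Lemma 3.1, this establishes our first theorem.

**THEOREM 3.1.** Let $(R,K)$ be $(R_N,4)$ or $(R_S,3)$. For each $\varepsilon>0$ there are $k_0$ and $\varepsilon'>0$ such that the following hold for $k\ge k_0$.

(i) If $\tau^2\le(K-\varepsilon)k\log k$, then $R\ge c^2+(k+1)\sigma^2/n$. Thus least squares on an orthogonal two-level design with $n$ runs, when one exists, is exactly minimax.

(ii) If $\tau^2\ge(K+\varepsilon)k\log k$ and (1.2) holds, then $R\le(1-\varepsilon')c^2+(k+1)\sigma^2/n$.

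## 4. Results for nonsequential designs.

Beyond the threshold, the contamination can still hide a bias by spreading it over all the factors.

**LEMMA 4.1.** Uniformly in $\tau$, we have $R_N\ge V+2/\pi-C\sqrt{\tau/k}-o(1)$.

*Proof.* We may assume $\tau\le k$. In Lemma 2.1 take $Z\sim N(0,I_p)$, $a_Z=0$ and $u_Z=(\operatorname{sgn}Z'f)^\natural$. Condition on the seed, which fixes the design. If $\Gamma+\Delta>\tau$, then (2.1) already gives the bound $V+1-\rho\omega p$. So suppose $\Gamma+\Delta\le\tau$.

Let $\Omega=\min(I,M^{-1})$, with the minimum taken on eigenvalues, and put $y=\Omega v_Z$. The matrices $\Omega$, $\Omega M^{1/2}$ and $\Omega M$ are contractions. Hence $|y|\le1$ and
$$\operatorname{Var}(M^{-1}v_Z\mid D)\ge\operatorname{Var}(y\mid D).$$
If $\lambda_i$ are the eigenvalues of $M$, then $\Delta=\sum(1-\lambda_i)^2/\lambda_i$. Therefore
$$\operatorname{tr}\Omega M=p-\sum(1-\lambda_i)_+\ge p-\sqrt{p\tau}.$$
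Also $\alpha\le\tau/k_A$. Using $E[Z\operatorname{sgn}Z'f]=\sqrt{2/\pi}\,f/|f|$ and $|f|^2\le p$, we find
$$\frac{E\,y'Z}{\sqrt p}\ge\sqrt{\frac2\pi}\,\frac{\operatorname{av}(1_{A^c}f'\Omega f)}p-\epsilon_k
\ge\sqrt{\frac2\pi}\Big(1-\sqrt{\frac\tau p}-\omega-\frac\tau{k_A}\Big)-\epsilon_k.$$
Inequality (2.3), with $\phi$ linear, gives $E|E(Z\mid D)|^2\le2I(Z;D)\le\tau$. Splitting $y$ into $y-E(y\mid D)$ and $E(y\mid D)$, we obtain
$$E\,y'Z\le\sqrt{p\,E\operatorname{Var}(y\mid D)}+\sqrt\tau.$$
Combine the last two displays with (2.1), average over the seed, and let $\omega\to0$. ∎

**LEMMA 4.2.** Uniformly in $\tau$, we have $R_N\ge(3-o(1))k/(\tau+3k)$.

*Proof.* Let $z\sim N(0,I_k/k)$, and let $\varphi_z(x)$ be $z'x$ truncated to $[-1,1]$. Take $\beta=(0,-z')'$ and $g=\varphi_z^\natural$. Consider the gradient in $z$ of the mean response at a fixed point $x$.

For $x\in A$, its norm is at most $|x|+\sqrt k\,\epsilon_k$. For $x\notin A$, it equals $-x1\{|z'x|>1\}$, and its mean square is at most $kP(|N(0,1)|>1)<k/3$. The design is independent of $z$, so the Fisher information $\mathcal I(z)$ satisfies
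$$E\operatorname{tr}\mathcal I(z)\le(1/3+o(1))\tau k.$$
The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk below by $k^2/(E\operatorname{tr}\mathcal I(z)+\operatorname{tr}\mathcal I_0)$, where $\mathcal I_0=kI_k$ is the information of the prior. ∎

For a bound matching Lemma 4.1, take $\eta=u$ in Lemma 3.2 and apply Lemma 2.4(i). If $\tau^2/(k\ell)\to\infty$, the risk is at most $V+2/\pi+Cu+o(1)$, and $u$ is arbitrarily small. For a bound matching Lemma 4.2, a single uniform batch has risk $(3k+1)/(\tau-1)$, to which Lemma 2.2 adds $O(k^{-2})$.

Finally, apply Lemma 4.1 to the subclass $|g|\le s$, where $s^2$ is a small absolute multiple of $\min(1,k/\tau)$. This replaces $\tau$ by $s^2\tau$ and gives $R_N\ge V+s^2/2$. We collect these conclusions.

**THEOREM 4.1.**

(i) If $\tau=o(k)$, then $R_N\ge V+(2/\pi-o(1))c^2$. If also $\tau^2/(k\log k)\to\infty$ and (1.2) holds, then $R_N=V+(2/\pi+o(1))c^2$.

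(ii) For large $k$ and every $\tau$, we have $R_N\ge V+\min(c^2,V)/C$.

(iii) If $\tau/k\to\infty$, then $R_N\ge(3-o(1))V$. If also $\tau\le k^2$ and (1.2) holds, then $R_N\sim3V$.

## 5. Results for sequential designs.

We now construct mixtures of tilted corner designs whose biases nearly cancel. Uniform batches are too expensive to serve as the standard of comparison for long. We therefore use them only at the start, and each round supplies the standard for a round twice as large.

Assume (1.2) and $\sqrt k\,\ell^{2+\varepsilon}\le\tau\le k^{3/2-\varepsilon}$. Put
$$T=\lceil\ell^{1+\varepsilon/2}\rceil\quad(\tau\le k),\qquad T=\lceil\ell^3\tau/k\rceil\quad(\tau>k).$$
Let $\delta=1/(6T)$ and $\xi=\ell\log T/T$. Direct substitution shows that $\ell T^3=o(\tau)$ and
$$\xi+\frac{T^2}\tau+\frac{\ell T^3k}{\tau^2}+\frac\tau{k^2}=o(\min(1,k/\tau)).\tag{5.1}$$

A *plan* consists of tilts $\theta^1,\dots,\theta^l$ and a known offset vector. A *reading* of size $m$ averages $l$ corner batches of size $m/l$, one at each tilt, and subtracts the offset. Its bias is the average of the $\nabla G(\theta^h)$, less the offset. Its precisions satisfy
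$$\frac{3m}4\le p_i\le m,\qquad \sum_i(m-p_i)\le\frac{4m}{3l}\sum_{h=1}^l|\theta^h|^2.\tag{5.2}$$

There are $J$ rounds. Round $j$ takes $4T$ readings of size $m_j=2^{j-1}m_1$, where $4T(2^J-1)m_1=\tau-1$. Choose $J$ as large as possible subject to $m_1\ge3600T^2\ell$. Then $1\le J\le3\ell$ and $m_1\le CT^2\ell$.

Each round has a *reference*. In round 1, a reading of the reference is a uniform batch. In later rounds the reference is a plan. To *compare* a plan is to take fresh readings of the plan and of the reference, and to subtract the second from the first.

A round starts from the plan with the single tilt $\theta^1=0$ and offset zero. For $l=1,\dots,T$ it performs two steps.

(a) Compare the current plan, obtaining $w$. Add $\operatorname{sgn}(w_i)(|w_i|-\delta)_+$ to the $i$-th coordinate of the offset, for each $i$. Call the resulting plan $\nu_l$.

(b) Compare $\nu_l$, obtaining $\tilde w$. Draw $t$ uniformly from $[-T,T]$. Append the tilt $\theta^{l+1}=t\tilde w$, with coordinates truncated to $[-\frac12,\frac12]$, and multiply the offset by $l/(l+1)$.

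The next reference is chosen uniformly from $\nu_1,\dots,\nu_T$. At the end, estimate the slopes by pooling all the readings. Estimate $\beta_0$ from the first uniform batch.

Every choice depends only on the seed and on differences of readings. So Lemma 2.3 gives
$$E\min(|\hat\beta-\beta|^2,36p)\le\frac1{m_1}+E\min\Big(\sum_i1/P_i+|B|^2,\ 36p\Big).\tag{5.3}$$
For fixed $g$, the quantities $P_i$ and $B$ are functions of the seed and the comparisons.

Given the past, the noise coordinates of a comparison in round $j$ are independent centered normals with variances at most $5/m_j$. Each exceeds $\delta$ in absolute value with probability at most $2k^{-10}$, and there are at most $k^3$ of them in all. Replace each of these conditional normal laws by the same law conditioned on $[-\delta,\delta]$. This changes the right side of (5.3) by $O(k^{-6})$.

Expectations in the next two lemmas refer to this modified process. Its noise coordinates remain conditionally independent and centered, with variances at most $5/m_j$.

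**LEMMA 5.1.** Condition on the start of a round, and let $r$ be the bias of its reference. Write $r+d_l$ for the bias of $\nu_l$. Then $|d_l|\le Q:=2+|r|$, and
$$\frac1T\sum_{l=1}^TE|r+d_l|^2\le|r|^2+C(1+|r|^2)\frac{\log T}T.$$

*Proof.* Let $r+d_l^-$ be the bias just before step (a). If $|w_i|\le\delta$, that step leaves coordinate $i$ unchanged, and $|d^-_{li}|\le2\delta$. If $w_i>\delta$, it decreases this coordinate to a value in $[0,2\delta]$. The case $w_i<-\delta$ is symmetric. Thus
$$|d_l|\le|d_l^-|,\qquad \|d_l\|_\infty\le2\delta.$$
In particular $\|t\tilde w\|_\infty\le3T\delta=1/2$, so the truncation in step (b) never acts.

With $z_l=\nabla G(\theta^{l+1})$, we have
$$d_1^-=a-r,\qquad d_{l+1}^-=d_l+\frac{z_l-r-d_l}{l+1}.$$
Induction gives $|d_l|\le Q$. Expanding the square gives
$$(l+1)|d_{l+1}^-|^2\le l|d_l|^2-\big(|r+d_l|^2-|r|^2\big)+2d_l'z_l+\frac{4Q^2}{l+1}.\tag{5.4}$$

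Each coordinate of $\nabla G$ is multilinear, and $\tilde w-d_l$ has independent centered coordinates. The noise therefore averages out exactly. Conditionally on everything before step (b),
$$E\,d_l'z_l=\frac1{2T}\int_{-T}^Td_l'\nabla G(td_l)\,dt=\frac{G(Td_l)-G(-Td_l)}{2T}\le\frac1T.$$
Take expectations in (5.4) and sum over $l$. The terms $l|d_l|^2$ telescope, leaving
$$\sum_{l=1}^T\big(E|r+d_l|^2-|r|^2\big)\le Q^2+2+4Q^2\log(T+1).\qquad∎$$

**LEMMA 5.2.** We have $E|B|^2\le C\xi$ and
$$E\sum_i\frac1{P_i}\le\frac k\tau+C\Big(\frac{T^2}\tau+\frac{\ell T^3k}{\tau^2}\Big).$$

*Proof.* Let $y_j$ be the mean squared norm of the reference bias in round $j$. Then $y_1=0$, and Lemma 5.1 gives
$$1+y_{j+1}\le(1+y_j)(1+C\log T/T).$$
Since $J\le3\ell$ and $\xi\to0$, we obtain $y_j\le C\xi$ for $j\le J+1$.

The readings of $\nu_1,\dots,\nu_T$ in round $j$ have average mean squared bias $y_{j+1}$. For the plans read in step (a), we have $|r+d_1^-|\le1$, and convexity gives
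$$|r+d_{l+1}^-|^2\le|r+d_l|^2+2/(l+1).$$
So the $4T$ readings of each round have average mean squared bias at most $C\xi$.

A reading of size $m$ has all its precisions in $[m/3,m]$. Hence $P_i\ge(\tau-1)/3$, and the reading has pooling weight at most $3m/(\tau-1)$ in every coordinate. Jensen's inequality now gives $E|B|^2\le C\xi$.

For the variances, note that
$$\sum_i1/P_i\le k/\tau+4\tau^{-2}\sum_i(\tau-P_i).$$
The uniform batches and the unused unit of budget contribute at most $k(2Tm_1+1)\le C\ell T^3k$ to the last sum. A tilt created in round $j$ satisfies
$$E|\theta|^2\le T^2(EQ^2+5k/m_j)\le CT^2(1+k/m_j).$$
It is used only in rounds $j$ and $j+1$, and $m_{j+1}=2m_j$. By (5.2), each reading of a plan in round $j$ therefore contributes at most $CT^2(m_j+k)$ in expectation. Summing over the readings gives $CT^2(\tau+JTk)$. ∎

Every batch has size at least 1, so Lemma 2.2 applies with $q\le\tau$. Combining it with (5.1), (5.3), Lemma 5.2 and Theorem 4.1(iii), we reach the following result.

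**THEOREM 5.1.** Fix $\varepsilon>0$. If (1.2) holds and $\sqrt k(\log k)^{2+\varepsilon}\le\tau\le k^{3/2-\varepsilon}$, then
$$0\le R_S-\frac{(k+1)\sigma^2}n=o\Big(\min\Big(c^2,\frac{k\sigma^2}n\Big)\Big).$$
If also $\tau/k\to\infty$, then $R_N/R_S\to3$.

## 6. General Remark.

Li and Notz cautioned that their solution was intended for samples that are not very large. Within their contamination model, with normal errors and large $k$, Theorem 3.1 makes this precise: subject to (1.2), the solution first becomes improvable at
$$n\sim(\sigma/c)^2\sqrt{3k\log k}.$$
Their advice to observe at extreme points survives much longer. The design of Section 5 puts all but a vanishing fraction of its observations on the corners.

We have not determined $R_S-V$ for $\tau$ between $\sqrt{3k\log k}$ and $\sqrt k(\log k)^{2+\varepsilon}$. We do not claim that the exponent $3/2$ in Theorem 5.1, or the exponent 4 in (1.2), is best possible.

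## REFERENCES

[1] Azriel, D. (2021). Optimal minimax random designs for weighted least squares estimators. arXiv:2112.14178.

[2] Box, G. E. P. and Draper, N. R. (1959). A basis for the selection of a response surface design. *J. Amer. Statist. Assoc.* 54, 622–654.

[3] Dereziński, M., Clarkson, K. L., Mahoney, M. W. and Warmuth, M. K. (2019). Minimax experimental design: bridging the gap between statistical and worst-case approaches to least squares regression. *Proc. COLT*. arXiv:1902.00995.

[4] Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81, 425–455.

[5] Friedgut, E., Kalai, G. and Naor, A. (2002). Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.* 29, 427–437.

[6] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

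[7] Huber, P. (1975). Robustness and designs. *A Survey of Statistical Design and Linear Models*, North-Holland, 287–303.

[8] Khot, S., Kindler, G., Mossel, E. and O'Donnell, R. (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.* 37, 319–357.

[9] Li, K. C. and Notz, W. (1980). Robust designs for nearly linear regression. Mimeograph Series 80-3, Department of Statistics, Purdue University.

[10] Marcus, M. B. and Sacks, J. (1976). Robust designs for regression problems. *Statistical Decision Theory and Related Topics II*, Academic Press, 245–268.

[11] Nie, R., Wiens, D. P. and Zhai, Z. (2018). Minimax robust active learning for approximately specified regression models. *Canad. J. Statist.* 46, 104–122.

[12] O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

[13] Waite, T. W. and Woods, D. C. (2022). Minimax efficient random experimental design strategies with application to model-robust design for prediction. *J. Amer. Statist. Assoc.* 117, 1452–1465.

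[14] Zhang, J., Lin, H., Jegelka, S., Sra, S. and Jadbabaie, A. (2020). Complexity of finding stationary points of nonconvex nonsmooth functions. *Proc. ICML*.
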